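# The Cost of Improving the State-Estimate-Based Supervisor under Cyber Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Shu and Lin recently gave a state-estimate-based supervisor whose large language is a CA-controllable and CA-observable sublanguage of a closed specification. They noted that this sublanguage need not be maximal. We determine how hard it is to tell whether it is maximal, and what it costs to enlarge it.

Suppose that the attacker only replaces single symbols and that at most one controllable event is unobservable. Checking maximality is then 2-EXPSPACE-complete. For a plant with $N$ states, their supervisor has at most $2^N$ states, while the smallest supervisor that strictly improves it has $2^{2^{2^{\Theta(N)}}}$ states in the worst case. With two unobservable controllable events, maximality is $\Pi^0_1$-complete and the size of an improvement has no computable bound. For arbitrary finite attack languages it is $\Pi^0_2$-complete, and some instance can be improved, but not by a computable supervisor. For regular attack languages it is $\Pi^1_1$-complete. The lower bounds use neither uncontrollable events nor actuator attacks.

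## I. Introduction

A supervisor for a discrete event system has to prevent illegal behavior while restricting the plant as little as possible. The behaviors that it can achieve are described by controllability [3] and observability [4]. Under partial observation there may be no largest safe achievable behavior, so one asks for a maximal one.

Without attacks, this question is well understood. Maximal control policies are computed on-line in [5]. Yin and Lafortune [6] show how to check whether a given supervisor is maximal and, if it is not, how to synthesize a strictly more permissive one. In [7] they construct a maximal safe supervisor that retains a prescribed behavior.

When sensor readings travel over a network, an attacker may alter them, and one string can have many observations. Control under nondeterministic observations is studied in [8], and control under observation attacks in [9].

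Zheng, Shu and Lin [2] model sensor attacks by attaching attack languages to transitions. They bound the closed-loop behavior from above by the *large language*, and characterize large languages by CA-controllability and CA-observability. They also prove that their supervisor is maximally permissive among those that achieve a specification exactly. The small language is treated in [10], and deterministic and nonblocking control in [11].

For a specification $K$ that cannot be achieved exactly, Algorithm 2 of [1] computes a CA-controllable and CA-observable sublanguage, which we call $L_0$. Its supervisor $S_0$ estimates states in the supremal CA-controllable sublanguage rather than in the closed loop. It may therefore guard against strings that it has already prevented. The authors point this out, and leave open how to find a maximal sublanguage.

In this paper, we determine how far their solution can be improved. An *improvement* is a safe supervisor whose large language strictly contains $L_0$. Write $\exp_3(n)=2^{2^{2^n}}$, and let $N$ be the number of plant states. The results are as follows.

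| Instances | Is $L_0$ maximal? | Simplest improvement, in the worst case |
|---|---|---|
| Replacement attacks, at most one unobservable controllable event | 2-EXPSPACE-complete | $\exp_3(\Theta(N))$ states |
| Replacement attacks, two or more such events | $\Pi^0_1$-complete | finite-state, with no computable size bound |
| Finite attack languages | $\Pi^0_2$-complete | not computable |
| Regular attack languages | $\Pi^1_1$-complete | not hyperarithmetical |

Relative to [1] and [6], three things are new. (1) We give an exact maximality test for the first class. (2) We show that gaining even one string can take a triply exponential supervisor. (3) We show that the verification and improvement procedures of [6] have no counterpart in the other three classes.

All results are about the large language of [1], [2], and about sublanguages that contain $L_0$. We make no claim about maximal sublanguages incomparable with $L_0$.

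The proofs borrow two classical devices. Measuring long distances with nested counters goes back to Stockmeyer [12]. Making a machine reversible by recording its history is due to Bennett [13]; reversible configuration graphs are used as regular relations in [14].

Section II recalls the model. Section III gives the maximality test, and Section IV the matching lower bounds. Section V treats the undecidable classes, and Section VI concludes. Proofs are in the appendices.

## II. Supervisory Control under Cyber Attacks

### A. Discrete Event Systems

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$, and $N=|Q|$. The specification $K$ is generated by the restriction of $G$ to a set of legal states.

The sets of controllable, observable and unobservable events are $\Sigma_c$, $\Sigma_o$ and $\Sigma_{uo}$. The projection $P$ erases unobservable events. The events subject to actuator attacks form $\Sigma_c^a\subseteq\Sigma_c$. Only the events of $\Sigma_r=\Sigma_c-\Sigma_c^a$ can be reliably disabled.

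### B. ALTER Model

Each attackable transition $tr$ has an observable event and a nonempty regular attack language $A_{tr}\subseteq\Sigma_o^*$, given by an automaton. It may be reported as any word of $A_{tr}$. Any other transition, with event $\sigma$, is reported as $P(\sigma)$. Concatenating these sets along $s\in L(G)$ gives the set $\Phi(s)$ of *reports* of $s$. We extend $\Phi$ to languages by union.

We speak of *replacement attacks* if $A_{tr}\subseteq\Sigma_o$ for every $tr$. All reports of $s$ then have length $|P(s)|$.

An *instance* consists of all the data above. It is *simple* if $\Sigma_r=\Sigma$ and each attack language depends only on the event of its transition and contains that event. In a simple instance, the attacker may always leave a reading unchanged.

### C. Supervisory Control

A supervisor is a map $S:\Sigma_o^*\to2^\Sigma$ that always enables uncontrollable events. It has $m$ states if it is computed by a deterministic Moore machine with $m$ states. Its large language $L_a(S)$ contains $\varepsilon$, and contains $s\sigma$ if and only if

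$$s\in L_a(S)\ \wedge\ s\sigma\in L(G)\ \wedge\ \big(\sigma\notin\Sigma_r\ \vee\ (\exists w\in\Phi(s))\,\sigma\in S(w)\big).$$

The supervisor is *safe* if $L_a(S)\subseteq K$.

If $S$ has $m$ states, one can construct a deterministic automaton for $L_a(S)$ with at most $N2^m$ states. As in the augmented automaton of [1], its state after $s$ records the plant state and the set of supervisor states reached by $\Phi(s)$.

A closed language $L\subseteq L(G)$ is *CA-controllable* if $L(\Sigma-\Sigma_r)\cap L(G)\subseteq L$. Put

$$S_L(w)=\{\sigma:(\forall t\in L)\ w\in\Phi(t)\wedge t\sigma\in L(G)\Rightarrow t\sigma\in L\}.$$

Then $L$ is *CA-observable* if, for every $s\sigma\in L$, some $w\in\Phi(s)$ satisfies $\sigma\in S_L(w)$.

The large languages are exactly the nonempty closed languages with both properties [2, Theorem 3]. Regularity is not needed for this. If $L$ has both properties, induction on length gives $L_a(S_L)=L$. Conversely, $L=L_a(S)$ is CA-controllable and satisfies $S(w)\cup(\Sigma-\Sigma_r)\subseteq S_L(w)$, which gives CA-observability.

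Let $K^\uparrow$ be the supremal CA-controllable sublanguage of $K$. It is generated by a restriction of $G$ to a subset of its states. We assume that it is nonempty, since otherwise no supervisor is safe. Define

$$D_\sigma=\{s\in K^\uparrow:s\sigma\in L(G)-K^\uparrow\}.$$

This set is empty for $\sigma\notin\Sigma_r$. The large language of a safe supervisor lies in $K^\uparrow$. Hence $S$ is safe if and only if

$$(\forall\sigma\in\Sigma_r)\,\big(\forall w\in\Phi(D_\sigma\cap L_a(S))\big)\ \ \sigma\notin S(w).\tag{1}$$

The supervisor and the sublanguage of [1, Section V] are

$$S_0(w)=\{\sigma:w\notin\Phi(D_\sigma)\},\qquad L_0=L_a(S_0).$$

They are denoted there by $\mathcal S^\uparrow_{CA}$ and $L(H^\uparrow_{aug})$. By (1), $S_0$ is safe. Under replacement attacks it has at most $2^N$ states, namely the state estimates.

**Definition 1.** An *improvement* is a supervisor $S$ with $L_0\subsetneq L_a(S)\subseteq K$.

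Thus $L_0$ is a maximal CA-controllable and CA-observable sublanguage of $K$ exactly when there is no improvement.

## III. Checking Maximality

In this section, we assume

$$\text{replacement attacks, and }\ |\Sigma_r\cap\Sigma_{uo}|\le1.\tag{A}$$

For $\sigma\in\Sigma_r$, let

$$\mathit{New}_\sigma=\{s\in L_0:s\sigma\in L(G)-L_0\},$$

$$\mathit{Risk}_\sigma=\begin{cases}L_0\cap D_\sigma&\text{if }\sigma\in\Sigma_o,\\ \{s\in L_0:(\exists u\in\Sigma_{uo}^*)\ su\in D_\sigma\}&\text{if }\sigma\in\Sigma_{uo}.\end{cases}$$

The next theorem shows that it is enough to consider changing one decision of $S_0$.

**Theorem 1.** Assume (A). An improvement exists if and only if there are $\sigma\in\Sigma_r$ and

$$w\in\Phi(\mathit{New}_\sigma)-\Phi(\mathit{Risk}_\sigma).$$

For any such pair, adding $\sigma$ to $S_0(w)$ yields an improvement.

**Algorithm 1** (Check maximality of $L_0$ under (A)).

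1. Construct the augmented automaton for $L_0$.
2. For each $\sigma\in\Sigma_r$, find the states that mark $\mathit{New}_\sigma$ and those that mark $\mathit{Risk}_\sigma$.
3. Replace each transition by transitions labeled with its possible reports.
4. Search the subset automaton for a reachable subset that, for some $\sigma$, meets the first set of Step 2 and avoids the second.
5. Answer "maximal" if there is none. Otherwise return $\sigma$ and a shortest word $w$ reaching such a subset.

Step 2 is possible because membership in either set depends only on the state reached. The automaton of Step 1 has at most $m=N2^{2^N}$ states, and Step 3 adds none. Step 4 can be done nondeterministically while storing one subset. By Savitch's theorem, the decision takes space polynomial in $m$ and the input size.

A returned word has length less than $2^m$, so it is recognized by an automaton with at most $2^m+1$ states. Running this automaton alongside $S_0$ gives the following result.

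**Theorem 2.** Under (A), maximality of $L_0$ is decidable in 2-EXPSPACE. If $L_0$ is not maximal, some improvement has at most $2^N(2^m+1)=\exp_3(O(N))$ states.

**Example 1.** Let all events be observable and reliably controllable. Let $L(G)$ be the closure of $\{a\lambda,b\lambda\sigma,c\mu\sigma\}$, with $a\lambda$ and $b\lambda\sigma$ illegal. The attacker may report each of $a,b,c$ as any of the three, and each of $\lambda,\mu$ as either of the two.

Supervisor $S_0$ disables $\lambda$ because of $a\lambda$. It also disables $\sigma$ because of $b\lambda\sigma$, although $b\lambda$ can no longer occur. Hence $L_0=\{\varepsilon,a,b,c,c\mu\}$. Here $\mathit{New}_\sigma=\{c\mu\}$ and $\mathit{Risk}_\sigma=\emptyset$, so enabling $\sigma$ on the report $c\mu$ is an improvement.

## IV. Lower Bounds under Replacement Attacks

All our lower bounds are built from an intermediate object, in which we can prescribe the reports on which an event may be enabled.

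**Definition 2.** A *template* has disjoint finite alphabets $E$ of events and $\Omega$ of symbols, together with the following data.

- Finitely many *branches*. Each is a deterministic finite automaton over $E$. At each state, some events that are undefined there may be declared *forbidden*. Strings of different branches are regarded as different.
- A nonempty regular report language $R_e\subseteq\Omega^*$ for each $e\in E$. We write $R(s)$ for the product of these languages along $s$.
- A *window* $W_e\subseteq\Omega^*$ for each $e\in E$, given by a nondeterministic automaton for its complement. Unless stated otherwise, $W_e=\Omega^*$.

A *policy* $U$ is a family of sets $U_e\subseteq W_e$. Its language $L(U)$ contains the empty string of each branch. It contains a string $se$ of a branch if and only if $s\in L(U)$ and $R(s)\cap U_e\ne\emptyset$.

Let $B_e$ be the set of strings after which $e$ is forbidden. The policy is *safe* if $U_e\cap R(B_e\cap L(U))=\emptyset$ for every $e$. The *default policy* is $U^0_e=W_e-R(B_e)$. An *improving policy* is a safe policy with $L(U)\supsetneq L(U^0)$.

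**Proposition 1.** From a template one can compute in polynomial time a simple instance, with a distinguished symbol $\star$, that has the following properties.

1. It has an improvement if and only if the template has an improving policy.
2. If $S$ is an improvement, then $U_e=\{w\in\Omega^*:e\in S(\star w)\}$ is an improving policy. A string $s$ of branch $j$ is in $L(U)$ if and only if $\iota_js\in L_a(S)$, where $\iota_j$ is an entry event.
3. Each $e\in E$ is observable, with attack language $\{e\}\cup R_e$. If $R_e=\{\varepsilon\}$, we may instead make $e$ unobservable. All other events are observable and are reported as single symbols.
4. Its number of states is linear in $|E|$ plus the total number of states of the branch and window automata. Its alphabet is fixed if $E$, $\Omega$ and the number of branches are fixed and the window automata have bounded out-degree.

We use templates to show that both bounds of Theorem 2 are tight.

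**Theorem 3.** Consider simple instances with replacement attacks and no unobservable events.

1. Deciding whether $L_0$ is maximal is 2-EXPSPACE-hard.
2. For every $n\ge2$ there is such an instance, with $O(n)$ states and an alphabet independent of $n$, in which $L_0$ is not maximal and every improvement needs at least $\exp_3(n)$ states.

The construction gains one exponential at each of three levels. A window checks an exponentially long counter written in a report. Using that counter, $S_0$ forces the plant to spell a doubly exponentially long counter. These plant strings in turn rule out a certain event on all candidate reports except one, whose length is triply exponential.

## V. Beyond the Decidable Class

Without (A), enabling an event on one report can force the supervisor to withdraw a decision of $S_0$. To retain $L_0$, it may then have to enable an event on another report, and so on. We describe these cascades as follows.

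**Definition 3.** An *implication system* consists of a regular set $V\subseteq\Delta^+$ and finitely many rules $(\rho,T)$. Here $\rho\subseteq V\times\Delta^+$ is a length-preserving relation given by an automaton over $\Delta\times\Delta$. The *tail* $T\subseteq\Delta^*$ is nonempty and regular. A *model* is a nonempty set $X\subseteq V$ such that, for every rule and every $(u,v)\in\rho$,

$$u\in X\ \Rightarrow\ vT\cap X\ne\emptyset.$$

**Proposition 2.** From an implication system one can compute a simple instance that has an improvement if and only if the system has a model. For every improvement $S$, some model is computable both from $S$ and from $L_a(S)$. The instance can be chosen in either of the following forms.

(a) If all tails are $\{\varepsilon\}$, it has replacement attacks and exactly two unobservable events.

(b) For arbitrary tails, all events are observable and no attack language contains $\varepsilon$. The attack languages are finite if the tails are finite.

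The two forms show that neither condition in (A) can be dropped.

**Theorem 4.** Under replacement attacks, maximality of $L_0$ is $\Pi^0_1$-complete. If an improvement exists, a finite-state one exists, but no computable function of the instance bounds the number of states needed. The lower bounds hold for simple instances with two unobservable events.

**Theorem 5.**

1. For finite attack languages, maximality of $L_0$ is $\Pi^0_2$-complete. In some instance, $L_0$ is not maximal, yet no improvement is computable or has a decidable large language.
2. For regular attack languages, maximality of $L_0$ is $\Pi^1_1$-complete. In some instance, $L_0$ is not maximal, yet no improvement is hyperarithmetical or has a hyperarithmetical large language.

The lower bounds hold for simple instances in which all events are observable and no attack language contains $\varepsilon$.

These theorems rule out one natural approach to the open problem of [1], namely to enlarge $L_0$ until it is maximal. Even under replacement attacks, no algorithm always returns a finite automaton for a maximal sublanguage containing $L_0$, since comparing its output with $L_0$ would decide maximality. In the instance of Theorem 5(1), no maximal sublanguage containing $L_0$ is even decidable.

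## VI. Conclusion

We have classified the problem of improving the supervisor of [1]. Under (A), changing a single decision suffices, but detecting such a change is 2-EXPSPACE-complete and any improvement can require triply exponentially many states. A second unobservable controllable event makes maximality undecidable. Attacks that also insert boundedly many symbols can leave only uncomputable improvements.

Our constructions use the fact that the large language may justify successive events by unrelated reports. It would be interesting to know what happens when the reports along a run must extend one another.

## Appendix A. Proof of Theorem 1

*Only if.* Let $S$ be an improvement, and let $s\sigma$ be a shortest string of $L_a(S)-L_0$. Then $s\in\mathit{New}_\sigma$, $\sigma\in\Sigma_r$, and $\sigma\in S(w)$ for some $w\in\Phi(s)$.

Suppose that $w\in\Phi(t)$ for some $t\in\mathit{Risk}_\sigma$. Choose $u\in\Sigma_{uo}^*$ with $tu\in D_\sigma$, taking $u=\varepsilon$ if $\sigma$ is observable. By (A), each event of $u$ either equals $\sigma$ or lies outside $\Sigma_r$. Moreover, $w\in\Phi(tu')$ for every prefix $u'$ of $u$. Since $t\in L_0\subseteq L_a(S)$, it follows that $tu\in L_a(S)$. This contradicts (1).

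*If.* Let $S$ be $S_0$ with $\sigma$ added at $w$. As $w\in\Phi(\mathit{New}_\sigma)$, we have $L_a(S)\supsetneq L_0$.

Suppose that (1) fails. Since $S_0$ never enables an event $\tau$ on $\Phi(D_\tau)$, the failure is at the added decision. Thus $w\in\Phi(t)$ for some $t\in D_\sigma\cap L_a(S)$. If $t\in L_0$, then $t\in\mathit{Risk}_\sigma$, a contradiction.

Otherwise, let $t_1$ be the longest prefix of $t$ in $L_0$. The next event of $t$ is permitted only by the added decision. Hence $t=t_1\sigma u$ and $w\in\Phi(t_1)$. Under replacement attacks,

$$|P(t_1)|=|w|=|P(t)|.$$

So $\sigma u\in\Sigma_{uo}^*$ and $t_1\in\mathit{Risk}_\sigma$, again a contradiction. ∎

## Appendix B. Proof of Proposition 1

Take a new initial state $q_0$ and a single illegal state. Enter branch $j$ from $q_0$ by a new event $\iota_j$, with attack language $\{\iota_j,\star\}$. Send each forbidden event to the illegal state. Treat the events of $E$ as in item 3. The symbols of $\Omega\cup\{\star\}$ are observable events that occur only in reports. All events are reliably controllable, so $K^\uparrow=K$.

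Let $\Lambda$ consist of $\Omega$, $\star$, the entry events, and the observable events of $E$. For each string $s$ of branch $j$,

$$\Phi(\iota_js)\subseteq\Lambda^+,\qquad\Phi(\iota_js)\cap\star\Omega^*=\star R(s).\tag{2}$$

For each $e\in E$, take a nondeterministic automaton without $\varepsilon$-moves that accepts $\Lambda^+-\star W_e$. It needs only a constant number of states beyond those of the window automaton. Arrange that its initial state has no incoming transition, and identify that state with $q_0$.

Relabel each transition on a symbol $a$ by a *guard event* $\gamma\notin\Lambda\cup E$, with attack language $\{\gamma,a\}$. From each accepting state, send $e$ to the illegal state. To keep the plant deterministic, it suffices that transitions with the same source receive different guard events. Items 3 and 4 follow.

Consider the guard strings after which $e$ is illegal. Their reports include every word of $\Lambda^+-\star W_e$. They include no word of $\star W_e$, because any further report contains a guard event.

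Call $S$ *guarded* if $L_a(S)$ contains all entry events and all legal guard strings, but no illegal continuation of a guard string. Entry and guard events never lead to the illegal state, so $S_0$ always enables them. Hence $S_0$ and all improvements are guarded.

A guarded $S$ disables $e$ on $\Lambda^+-\star W_e$. The sets $U_e$ of item 2 therefore form a policy. By (2) and induction, a string $s$ of branch $j$ lies in $L(U)$ if and only if $\iota_js\in L_a(S)$. For the same reason, $S$ is safe if and only if $U$ is safe. The policy obtained from $S_0$ is $U^0$.

Conversely, every policy $U$ arises from a guarded supervisor: enable each $e\in E$ exactly on $\star U_e$, and always enable all other events. Items 1 and 2 follow. ∎

## Appendix C. Proof of Theorem 3

### 1. Recurrences

Let $Y$ be an alphabet with an end symbol $\dashv$, and let $\sqcup\notin Y$. A *recurrence* consists of a seed $z\in(Y-\{\dashv\})^+$ and a function $g:(Y\cup\{\sqcup\})\times Y\to Y$. For a *lag* $p\ge|z|$, its *sequence* begins with $z$, continues by

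$$y_i=g(y_{i-p},y_{i-1})\qquad(i>|z|),\tag{3}$$

and stops at the first $\dashv$, if there is one. Symbols with nonpositive indices are read as $\sqcup$. We need two recurrences.

*A counter.* Let $C=\{\triangleright,\#,0,1,\bar0,\dashv\}$. The seed is $\triangleright$, and the function $f$ is given by the following table.

| $a$ | $f(a,b)$ |
|---|---|
| $\sqcup$ or $\dashv$ | $0$ |
| $\triangleright$ or $\#$ | $\dashv$ if $b=\bar0$, otherwise $\#$ |
| $1$ | $\bar0$ if $b\in\{\#,\bar0\}$, otherwise $1$ |
| $0$ or $\bar0$ | $1$ if $b\in\{\#,\bar0\}$, otherwise $0$ |

For $p\ge2$, call its sequence $c(p)$. Block $0$ is $\triangleright0^{p-1}$. By induction, block $j\ge1$ is $\#$ followed by the $p-1$ binary digits of $j\bmod2^{p-1}$, least significant first. The symbol $\bar0$ is a zero that passes on a carry. A block first ends in $\bar0$ when $j=2^{p-1}$, and then $\dashv$ follows. Thus $c(p)$ has length

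$$\ell(p)=p(2^{p-1}+1)+1>2^p.$$

*A computation.* Fix a language in 2-EXPSPACE. It has a deterministic one-tape machine that, on input $\xi$, uses at most $2^{2^n}$ cells, where $n\ge|\xi|+2$ is polynomial in $|\xi|$. We may assume that it never moves left of its starting cell, that its initial state is not accepting, and that halting configurations repeat.

Put $p=\ell(\ell(n))$. Write the configurations as words of length $p+1$, with the state attached to the scanned cell and the head starting in cell 2. The first and last cells are blank and are never visited. Concatenate the configurations into $d_1d_2\cdots$, and let $d_i$ be blank for $i\le0$.

For all $i>|\xi|+2$, the symbol $d_i$ is a fixed function of $d_{i-p-2},d_{i-p-1},d_{i-p}$. Indeed, for $i>p+1$ this is the local rule of the machine, and for smaller $i$ all four symbols are blank.

Set $y_i=(d_i,d_{i-p},d_{i-p-1})$, but stop with $y_i={\dashv}$ as soon as $d_i$ carries the accepting state. Then $y_{i-p}$ supplies $d_{i-p}$, and $y_{i-1}$ supplies $d_{i-p-1}$ and $d_{i-p-2}$. So (3) holds with a fixed $g$ and a seed of length $|\xi|+2$ that is computable in polynomial time. The sequence is finite if and only if $\xi$ is accepted.

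### 2. The template

Take any recurrence $(z,g)$ and any $n\ge\max(2,|z|)$. Put $k=\ell(n)$ and $p=\ell(k)$, so that $|c(n)|=k$ and $|c(k)|=p$. Let

$$F=z\,(Y-\{\dashv\})^*\dashv.$$

Call a word of $F$ *faulty* if it violates (3), with lag $p$, at some position. If the sequence is finite, it is the only word of $F$ that is not faulty. If it is infinite, every word of $F$ is faulty.

The alphabet $\Omega$ consists of $Y$ and the bracket symbols $[x,h]$, with $x\in C$ and $h\in C\cup\{\circ\}$. There are three kinds of events:

- *plain events* $\langle y\rangle$, for $y\in Y$, with report $y$;
- *counter events* $\langle x,y\rangle$, for $x\in C$ and $y\in Y$, whose reports are $y$ and all symbols $[x,h]$ with this $x$;
- an event $\sigma$, with report $\dashv$.

The *track* of a string is the word of first components of its counter events. There are three branches, each generating the prefixes of the strings described.

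*Branch 1* spells a word of $F$ by plain events and then executes $\sigma$.

*Branch 2* executes any one event $\langle\#,y\rangle$ and then any plain events. The event $\sigma$ is forbidden after each of its nonempty strings.

*Branch 3* executes $uvu'$, where $u,u'$ consist of plain events and $v$ of counter events. The track begins with $\triangleright$, has no other $\triangleright$, and may have $\dashv$ only at its end. Suppose that $v$ and $u'$ are nonempty. Let $a$ and $b$ be the $Y$-components of the first and last events of $v$, and let $u'$ begin with $\langle d\rangle$. Then $\sigma$ is forbidden after $uvu'$ in exactly two cases:

- (i) the track ends with $\dashv$, and $d\ne g(a,b)$;
- (ii) the track does not end with $\dashv$, $u=\varepsilon$, $|v|\ge|z|$, and $d\ne g(\sqcup,b)$.

For fixed $Y$, each branch has $O(n)$ states.

For $x\ne\triangleright$, all events $\langle x,y\rangle$ have the same window $W_x$. It consists of the words

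$$w\,[x_1,h_1]\cdots[x_m,h_m]\qquad(w\in Y^*,\ m\ge1,\ x_1=\triangleright)$$

that satisfy one of the following:

- (a) $m\ge k$, $h_1\cdots h_m=\circ^{\,m-k}c(n)$, and $x=f(x_{m+1-k},x_m)$;
- (b) $h_1\cdots h_m$ is a proper prefix of $c(n)$, and $x=f(\sqcup,x_m)$.

We check that the complement of $W_x$ has a small automaton. Let $C'=C-\{\triangleright,\dashv\}$. Relax the condition on $h_1\cdots h_m$ to membership in $\circ^*\triangleright C'^*\dashv$ in (a), and in $\triangleright C'^*$ in (b). In (a), drop $m\ge k$ and read $x_{m+1-k}$ as the first component at the position where $h_i=\triangleright$. This defines a regular superset of $W_x$ that does not depend on $n$.

A word of this superset is outside $W_x$ exactly when its second components, from $\triangleright$ onward, violate the counter recurrence with lag $n$. An automaton detects a violation among the first $n$ positions by counting from $\triangleright$. It detects a later one by guessing a position, storing its symbol, and counting $n$ steps. Hence $\Omega^*-W_x$ has a nondeterministic automaton with $O(n)$ states and bounded out-degree.

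### 3. The default language

Only $\sigma$ is ever forbidden, so $U^0_e=W_e$ for $e\ne\sigma$. Consequently, $L(U^0)$ contains every $\sigma$-free string that any policy permits. Since $\varepsilon\notin W_\#$, no policy permits a nonempty string of branch 2.

Consider $uv$ in branch 3, with track $x_1\cdots x_m$ and $m\ge1$. In a report that belongs to $W_x$, the bracket symbols form a suffix whose first symbol has first component $\triangleright$. This suffix must cover exactly $v$, since the track has only one $\triangleright$. Its second components can be chosen freely. Using (a) if $m\ge k$ and (b) if $m<k$, we obtain

$$R(uv)\cap W_x\ne\emptyset\iff x=f(x_{m+1-k},x_m).$$

By induction, a string of branch 3 belongs to $L(U^0)$ if and only if its track is a prefix of $c(k)$.

Each such string has exactly one report in $Y^*$. In case (i) we have $|v|=p$, so this report violates (3) at position $|u|+p+1$. In case (ii) it violates (3) at position $|v|+1$, where $|z|<|v|+1\le p$. The $Y$-components are unrestricted, and the two cases cover all positions after the seed. Therefore

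$$F\cap R(B_\sigma\cap L(U^0))=\{\text{faulty words}\}.\tag{4}$$

On the other hand, branch 2 gives $F\subseteq R(B_\sigma)$. Hence $U^0_\sigma\cap F=\emptyset$, and no string of $L(U^0)$ contains $\sigma$.

### 4. Improvements

An improving policy $U$ can gain only strings of branch 1 that end in $\sigma$. So $U_\sigma\cap F\ne\emptyset$. By (4) and safety, $U_\sigma$ contains no faulty word. Hence the sequence is a finite word $y_1\cdots y_r$, and

$$U_\sigma\cap F=\{y_1\cdots y_r\}.\tag{5}$$

Conversely, if the sequence is finite, adding it to $U^0_\sigma$ gains one string, and the resulting policy is safe by (4).

Apply Proposition 1. The instance is simple, has replacement attacks, and has no unobservable events. With the computation recurrence, $L_0$ is maximal if and only if $\xi$ is rejected. Since 2-EXPSPACE is closed under complement, item 1 follows.

For item 2, take $(z,g)=(\triangleright,f)$. The instance has $O(n)$ states over a fixed alphabet, and $r=\ell(\ell(\ell(n)))>\exp_3(n)$. Suppose that an improvement has fewer than $r-1$ states. Then two of the words $\star y_1\cdots y_i$, with $1\le i<r$, reach the same state. Removing the segment between them gives a shorter word of $U_\sigma\cap F$, contrary to (5). ∎

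## Appendix D. Proof of Proposition 2

Let $\Omega$ consist of two copies of $\Delta$. We write $v^{(1)},v^{(2)}$ for the two copies of a word, and use the same notation for languages. The events and their report languages are as follows, for $a,b\in\Delta$, $i\in\{1,2\}$, and each tail $T$.

| Event | Reports |
|---|---|
| $\langle a\rangle_i$ | $\{a^{(i)}\}$ |
| $\langle a,b\rangle$ | $\{a^{(1)},b^{(2)}\}$ |
| $\langle a,b\rangle_T$ | $\{a^{(1)}\}\cup(bT)^{(2)}$ |
| $\alpha_1,\alpha_2$ | $\{\varepsilon\}$ |

Both $\alpha_i$ have the window $W=V^{(1)}\cup V^{(2)}$. There are three kinds of branches.

- *Conflict branch $i$* spells any $v\in V$ by events $\langle a\rangle_i$ and then executes $\alpha_i\alpha_{3-i}$. After that, $\alpha_i$ is forbidden.
- The *copy branch* spells $(v,v)$, for any $v\in V$, by pair events. It then executes either $\alpha_1$ or $\alpha_2$.
- The *rule branch* for $(\rho,T)$ spells any $(u,v)\in\rho$ by pair events, using $\langle a,b\rangle_T$ for the last pair. It then executes $\alpha_2$.

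Words that mix the two copies are outside $W$. So, once the spelling is complete, the reports in $W$ are respectively

$$\{v^{(i)}\},\qquad\{v^{(1)},v^{(2)}\},\qquad\{u^{(1)}\}\cup(vT\cap V)^{(2)}.\tag{6}$$

The default policy has $U^0_{\alpha_i}=V^{(3-i)}$. By (6), it permits every string except those of the conflict branches that contain an $\alpha$-event.

*From an improving policy to a model.* Let $U$ be improving, and put

$$X_i=\{v\in V:v^{(i)}\in U_{\alpha_i}\}.$$

Let $v\in X_i$. Safety in conflict branch $i$ gives

$$v^{(i)}\notin U_{\alpha_{3-i}}.\tag{7}$$

The copy branch must still be able to execute $\alpha_{3-i}$ after $(v,v)$. By (6) and (7), $v\in X_{3-i}$. Thus $X_1=X_2$; call this set $X$. It is nonempty because $U$ gains a string.

Let $(u,v)\in\rho$ and $u\in X$. By (7), $u^{(1)}\notin U_{\alpha_2}$. The rule branch must still be able to execute $\alpha_2$, so $vT\cap X\ne\emptyset$ by (6). Hence $X$ is a model.

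Suppose that $U$ comes from an improvement $S$. A word $v\in V$ is in $X$ if and only if $\alpha_1\in S(\star v^{(1)})$. Equivalently, the spelling of $v$ in conflict branch 1, followed by $\alpha_1$, is in $L(U)$. By Proposition 1, $X$ is computable from $S$ and from $L_a(S)$.

*From a model to an improving policy.* Given a model $X$, put

$$U_{\alpha_i}=X^{(i)}\cup(V-X)^{(3-i)},$$

and $U_e=\Omega^*$ for all other events. By (6), every string of the copy and rule branches is permitted. In conflict branch $i$, the event $\alpha_i$ is permitted exactly after the words of $X$, and $\alpha_{3-i}$ is then disabled. So $U$ is safe and gains a string.

*The two forms.* If all tails are $\{\varepsilon\}$, apply Proposition 1 with $\alpha_1,\alpha_2$ unobservable. This gives (a).

For (b), add a symbol $\bullet$. Give each $\alpha_i$ the report $\bullet$ and the window $W\bullet^3$. Directly after each spelling, insert one new event. Its report language is $\{\bullet,\bullet^2,\bullet^3\}$ in the conflict branches. In the other branches, use a different event with report $\bullet^3$.

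At the three successive decision points of a conflict branch, the number of bullets ranges over $1$–$3$, $2$–$4$ and $3$–$5$. Each range contains $3$. Hence, wherever an $\alpha$-event is defined or forbidden, the reports in the window are those of (6) followed by $\bullet^3$. The argument above applies with this suffix added. No report language contains $\varepsilon$, and all are finite if the tails are. ∎

## Appendix E. Proof of Theorem 4

*Upper bound.* Let $S$ be an improvement, and let $s\in L_a(S)-L_0$. Let $S'$ agree with $S$ on words of length at most $n=|P(s)|$, and with $S_0$ on longer words. Then $S'$ is finite-state.

All reports of a string $t$ have the same length, so on $\Phi(t)$ the supervisor $S'$ agrees entirely with $S$ or entirely with $S_0$. Both permit every step in $L_0$, hence $L_0\subseteq L_a(S')$. The languages $L_a(S')$ and $L_a(S)$ agree on strings with $|P(t)|\le n$, so $s\in L_a(S')$. Condition (1) holds for these strings because $S$ is safe, and for the others by the definition of $S_0$. Thus $S'$ is an improvement.

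The large language of a finite-state supervisor is effectively regular, so one can decide whether that supervisor is an improvement. Non-maximality is therefore recursively enumerable.

*Encoding a machine.* Let $M$ be a deterministic Turing machine with a one-way infinite tape. The tape is initially filled with an *input* from $\vdash\mathsf a^*\{0,1\}^\omega$. On no input does $M$ move left from the first cell.

A *snapshot* of length $m$ is a word with two tracks. The first holds $m$ tape cells, exactly one of which carries a state. The second holds a list of at most $m$ instructions of $M$, padded with blanks. A snapshot is:

- *initial* if its list is empty, its tape is in $\vdash\mathsf a^*\{0,1\}^*$, and its first cell carries the initial state;
- *halting* if no instruction applies;
- *stuck* if it is not halting, but its list is full or the next move would leave the word.

If $u$ is neither halting nor stuck, let $\mathrm{next}(u)$ result from executing the instruction and appending it to the list.

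The map $\mathrm{next}$ is injective, since the last recorded instruction can be undone. Its graph is length-preserving and regular: an automaton guesses the instruction and checks one local change on each track. The three sets above are also regular. Let $V_0$ be the regular set of snapshots that are initial or in the range of $\mathrm{next}$.

For a regular $V\subseteq V_0$, use two rules with tail $\{\varepsilon\}$:

- the *forward rule* relates $u\in V$ to $\mathrm{next}(u)$, when this is defined;
- the *backward rule* relates $\mathrm{next}(u)\in V$ to $u$.

The backward rule shortens the list. Hence every member of a model is obtained from an initial snapshot by iterating $\mathrm{next}$.

*Lower bound.* Let $V$ be $V_0$ without the stuck snapshots. Starting from a member of a model, the forward rule can be applied only finitely often, since the list grows. It ends at a halting snapshot, so $M$ halts on some input. Conversely, if $M$ halts on some input in $t$ steps, the snapshots of length $t+2$ along that run form a model.

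Let $M$ treat its input as blank tape and simulate a given machine. By Proposition 2(a), $L_0$ is maximal if and only if that machine does not halt. This proves $\Pi^0_1$-hardness. A computable bound on the number of states would leave only finitely many supervisors to test, and so would decide maximality. ∎

## Appendix F. Proof of Theorem 5

We use the following standard facts of recursion theory; see [15].

- The set of programs that halt on every $n\in\mathbb N$ is $\Pi^0_2$-complete.
- Some infinite decidable binary tree has no computable infinite path.
- For some uniformly decidable sequence of trees in $\mathbb N^*$, the set of indices of the trees without an infinite path is $\Pi^1_1$-complete.
- Some decidable tree in $\mathbb N^*$ has an infinite path but no hyperarithmetical one.

*Upper bounds.* Being an improvement is an arithmetical property of $S$. So maximality is in $\Pi^1_1$.

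Suppose that the attack languages are finite. Each $\Phi(t)$ is then finite. The statement $t\in L_a(S)$ is a propositional formula, computable from $t$, in the variables "$\sigma\in S(w)$". For fixed $s$, the requirement

$$L_0\cup\{s\}\subseteq L_a(S)\subseteq K$$

is therefore a computable list of propositional formulas. By compactness, the list is unsatisfiable if and only if some finite part is. So $L_0$ is maximal if and only if, for every $s\in K-L_0$, some finite part of the list is unsatisfiable. This is a $\Pi^0_2$ condition.

*Encoding infinite runs.* Use the snapshots and the two rules of Appendix E, but let $V$ be $V_0$ without the halting snapshots. Let $T$ be $\{0,1\}$ or $0^*1$. Add an *extension rule*, with tail $T$, that relates each stuck $u\in V$ to itself. Symbols of the tail are read as tape cells with no state and a blank second track.

**Claim.** A model exists if and only if $M$ runs forever on some input in $\vdash\mathsf a^*T^\omega$. Every model computes such an input.

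Let $X$ be a model. Start with any $u_0\in X$. It is reached from an initial snapshot, say with tape $x_0$. If $u_j$ is not stuck, let $u_{j+1}=\mathrm{next}(u_j)$ and $x_{j+1}=x_j$. Otherwise search for $\tau\in T$ with $u_j\tau\in X$, and let $u_{j+1}=u_j\tau$ and $x_{j+1}=x_j\tau$. The rules ensure that the search succeeds and that every $u_j$ is in $X$.

Appended cells have not been visited, so $u_j$ describes the run of $M$ on any input that begins with $x_j$. Extensions occur infinitely often, since the list eventually fills. Each extension is followed by a move, since it makes room for both the head and the list. Hence $M$ runs forever on the limit of the $x_j$. This limit is computable from $X$, and it lies in $\vdash\mathsf a^*T^\omega$ because $\{0,1\}^*T^\omega=T^\omega$.

Conversely, suppose that $M$ runs forever on $\vdash\mathsf a^n\beta$, with $\beta\in T^\omega$. Take the initial snapshots of all prefixes of this input of length at least $n+1$. Let $X$ be their closure under $\mathrm{next}$. It contains no halting snapshot and satisfies the forward rule. It satisfies the backward rule by injectivity. It satisfies the extension rule because every suffix of $\beta$ begins with a word of $T$, and the moves made in a snapshot remain valid when it is lengthened. This proves the claim.

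*Finite attack languages.* Take $T=\{0,1\}$ and apply Proposition 2(b). Let $M$, on input $\vdash\mathsf a^n\beta$, ignore $\beta$ and simulate a given program on $n$. Then $L_0$ is maximal if and only if the program halts on every $n$. This proves $\Pi^0_2$-hardness.

Next, fix an infinite decidable binary tree without a computable infinite path. Let $M$ ignore $n$ and halt when it finds a prefix of $\beta$ outside the tree. An improvement exists. For every improvement $S$, both $S$ and $L_a(S)$ compute a model, and hence an infinite path. So neither is computable.

*Regular attack languages.* Take $T=0^*1$, and read $\beta=0^{k_1}10^{k_2}1\cdots$ as the sequence $k_1,k_2,\ldots$. Given a decidable tree in $\mathbb N^*$, let $M$ halt when it finds an initial segment of this sequence outside the tree. Then $L_0$ is maximal if and only if the tree has no infinite path. This proves $\Pi^1_1$-hardness.

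Finally, choose a decidable tree that has an infinite path but no hyperarithmetical one. An improvement exists, and for every improvement $S$ both $S$ and $L_a(S)$ compute such a path. So neither is hyperarithmetical. ∎
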